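\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\begin{document}

\title{Epidemic Source Detection by Double Counting: A Short Proof of the Path Theorem for the Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of the source of a susceptible-infected epidemic from one snapshot. Yu, Tan and Fu showed that, on a regular tree with one infected vertex of smaller degree, the estimator lies on the path joining that vertex to the epidemic center. We give a short, self-contained proof. A spreading order from either end of an edge is encoded by a word in two letters, together with the orders of infection on the two sides. Exchanging two letters of the word moves the source across the edge and delays no vertex on the side of the new source. Summing over all exchanges proves the theorem and bounds the likelihood ratio of any two adjacent vertices. The argument also covers trees with several irregular vertices and regular graphs with one infected cycle.
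\end{abstract}

\section{Introduction}

Contact tracing reveals who has been infected and who has met whom, but often not the order of the infections. The likelihood that a given person started the outbreak is then a sum over all orders consistent with the observed network. This sum may have exponentially many terms, so it is useful to know which candidates can be discarded from the shape of the network alone.

Shah and Zaman \cite{SZ} solved the problem for the susceptible-infected ($\mathsf{SI}$) model on an infinite regular tree. There all spreading orders are equally probable, and the most likely source is a vertex $v_c$ from which the most orders start. Yu, Tan and Fu studied graph boundaries in \cite{YTFfinite} and cycles in \cite{YTFcycle}. The main theorem of their later paper \cite[Theorem~2]{YTF} says that if one infected vertex $v_{ir}$ has smaller degree than the rest, then the most likely source lies on the path from $v_c$ to $v_{ir}$. We call this the \emph{path theorem}. The subject is surveyed in \cite[Chapter~4]{TY}, and a variant with a known observation time is treated in \cite{YT}.

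The proof in \cite{YTF} sorts the spreading orders by the position of $v_{ir}$. It writes the size of each class as a nested sum of products of binomial coefficients, invokes the monotonicity of a ratio of two such sums, and passes to partial sums and then to likelihoods. Here one bijection replaces these steps. Our comparison, in Table~\ref{tab:compare}, is with that proof. We know of no shorter one, although we have not examined the proofs in \cite{YTFfinite,YTFcycle,TY}.

Several ingredients are not new. The observation that an order is more probable when it reaches $v_{ir}$ or completes a cycle sooner, and the plan of comparing a vertex with a neighbor, come from \cite{YTF}. For trees, identity \eqref{eq:count} and the fact that each branch at $v_c$ holds at most half the vertices are due to Shah and Zaman \cite{SZ}. Describing an order as an interleaving across an edge is standard, and is used in \cite{CSY} to compute arrival times in growing trees. The exchange of letters is the familiar bijection behind $a\binom{n-1}{a}=(n-a)\binom{n-1}{a-1}$. What we add is that this bijection also compares the probabilities of the orders. Everything we use is proved below.

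\begin{table*}
\caption{The steps in the two proofs of the path theorem.}
\label{tab:compare}
\centering
\begin{tabular}{l|l|l}
Step & Proof in \cite{YTF} & This paper\\
\hline
Count the orders with $v_{ir}$ in a given position & Nested sums of binomial products & Not needed\\
\hline
Compare adjacent sources & Monotone ratio of these sums, then partial sums & Exchange two letters\\
\hline
Compare adjacent epidemic centralities & Known properties of rumor centrality & The same exchange
\end{tabular}
\end{table*}

\subsection{Our Contributions}
\begin{itemize}
\item We prove the path theorem by one double count (Lemma~\ref{lem:exchange} and Theorem~\ref{thm:path}). The conclusion holds for every maximizer of the likelihood and every choice of $v_c$.
\item The proof gives a strict bound on the likelihood ratio across every edge, including the edges of the path.
\item The same lemma handles several irregular vertices (Corollary~\ref{cor:multi}) and proves the companion result \cite[Theorem~4]{YTF} on cycles (Theorem~\ref{thm:cycle}).
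\end{itemize}

\section{Preliminaries on the Spreading Model}

Let $G$ be a simple graph, finite or infinite, with finite degrees. We write $\deg(x)$ for the degree of $x$ in $G$. In the $\mathsf{SI}$ model one source is infected initially, and the infection crosses edges after independent exponential times of rate one. Thus, at each step, it crosses a uniformly chosen edge leaving the infected set. We observe the connected subgraph $G_n$ induced by the first $n$ infected vertices.

A \emph{spreading order} of a finite connected graph $H$ is a listing $\sigma=(\sigma_1,\sigma_2,\dots)$ of its vertices in which every vertex except the first has an earlier neighbor. Let $M(v,H)$ be the nonempty set of spreading orders with $\sigma_1=v$. The likelihood of $v$ is
\begin{equation}
\label{eq:likelihood}
P(G_n\mid v)=\sum_{\sigma\in M(v,G_n)}P(\sigma),
\quad
P(\sigma)=\prod_{k=1}^{n-1}\frac{e_k}{\partial_k}.
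\end{equation}
Here $e_k$ is the number of neighbors of $\sigma_{k+1}$ in $S_k=\{\sigma_1,\dots,\sigma_k\}$, and $\partial_k$ is the number of edges of $G$ leaving $S_k$. So $\partial_k\ge e_k\ge1$ for $k<n$, and
\begin{equation}
\label{eq:boundary}
\partial_k=\sum_{x\in S_k}\deg(x)-2|E(S_k)|,
\end{equation}
where $E(S_k)$ is the set of edges inside $S_k$.

\begin{definition}
A \emph{maximum likelihood estimator} is a vertex $v$ of $G_n$ that maximizes $P(G_n\mid v)$. An \emph{epidemic center} is one that maximizes the \emph{epidemic centrality} $|M(v,G_n)|$. Throughout, $v_c$ is an arbitrary epidemic center.
\end{definition}

\section{Trees with a Single Irregular Vertex}
\label{sec:single}

In this section $G_n$ is a tree whose vertices all have degree $d$ in $G$, except for one \emph{irregular vertex} $v_{ir}$ of degree $d-\delta$ with $\delta>0$.

\subsection{Impact of the Irregular Vertex on $P(\sigma)$}

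Each $S_k$ spans a tree, so $|E(S_k)|=k-1$ and $e_k=1$. By \eqref{eq:likelihood} and \eqref{eq:boundary},
\begin{equation}
\label{eq:weight}
P(\sigma)=\prod_{k=1}^{n-1}\frac{1}{(d-2)k+2-\delta\,\mathbf{1}[v_{ir}\in S_k]}.
\end{equation}
Hence $P(\sigma)$ depends only on the position of $v_{ir}$, and is strictly larger when that position is earlier.

\begin{example}
\label{ex:path}
Let $d=3$, and let $G_4$ be the path $x,u,v,y$, where $x=v_{ir}$ has degree one. Write $\mathsf{A}$ for a vertex of $\{u,x\}$ and $\mathsf{B}$ for a vertex of $\{v,y\}$. The three orders from $v$ become the words on the left below. Exchanging the initial $\mathsf{B}$ with either $\mathsf{A}$ gives the words on the right:
\begin{align*}
\mathsf{BAAB}&\ \longrightarrow\ \mathsf{ABAB},\ \mathsf{AABB},\\
\mathsf{BABA}&\ \longrightarrow\ \mathsf{ABBA},\ \mathsf{AABB},\\
\mathsf{BBAA}&\ \longrightarrow\ \mathsf{ABBA},\ \mathsf{ABAB}.
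\end{align*}
Each of the three orders from $u$ is produced twice. The second $\mathsf{A}$, which stands for $v_{ir}$, never moves to the right and sometimes moves to the left. Therefore $2P(G_4\mid v)<2P(G_4\mid u)$.
\end{example}

\subsection{Location of the Maximum Likelihood Estimator}

The exchange in Example~\ref{ex:path} works across any \emph{bridge}, that is, any edge whose deletion disconnects the graph. For a bridge $uv$, we always write $A$ and $B$ for the vertex sets of the two resulting components, with $u\in A$ and $v\in B$. We call them the \emph{sides} of $u$ and $v$.

\begin{lemma}
\label{lem:exchange}
Let $uv$ be a bridge of a finite connected graph $H$. There is a bijection $(\sigma,j)\mapsto(\sigma',j)$ from
\[
\{(\sigma,j):\sigma\in M(v,H),\ \sigma_j\in A\}
\]
to
\[
\{(\sigma',j):\sigma'\in M(u,H),\ \sigma'_j\in B\}
\]
under which the vertices of $A$ among $\sigma_1,\dots,\sigma_j$ move strictly earlier and the other vertices of $A$ stay in place. In particular,
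\begin{equation}
\label{eq:count}
|A|\cdot|M(v,H)|=|B|\cdot|M(u,H)|.
\end{equation}
\end{lemma}

\begin{theorem}[Path theorem]
\label{thm:path}
Let $G_n$ be a tree whose vertices all have degree $d$ in $G$, except for one vertex $v_{ir}$ with $\deg(v_{ir})<d$. Then every maximum likelihood estimator lies on the path from $v_c$ to $v_{ir}$. Moreover, for every edge $uv$ of $G_n$ with $v_{ir}\in A$,
\begin{equation}
\label{eq:ratio}
|A|\cdot P(G_n\mid v)<|B|\cdot P(G_n\mid u).
\end{equation}
\end{theorem}

Both proofs are in the Appendix. Identity \eqref{eq:count} counts the pairs in Lemma~\ref{lem:exchange}, and inequality \eqref{eq:ratio} counts them with the weights \eqref{eq:weight}.

\emph{Remark:} Lemma~1 of \cite{YTF} compares, for two sources, the numbers of orders that have $v_{ir}$ among their first $k$ vertices. The deduction of the path theorem there uses it only for adjacent sources. That case follows by counting our pairs with the weight $\mathbf{1}[v_{ir}\in S_k]$. For nonadjacent sources the stated lemma can fail. Take a path $x_1,\dots,x_8$, attach a leaf $y$ to $x_4$, and let $v_{ir}=x_5$. The vertices $y$ and $x_7$ are both at distance two from $v_{ir}$, and their centralities are $\binom73=35$ and $8\cdot4=32$. The lemma would give $y$ at least as many orders with $v_{ir}$ in third place as $x_7$, but the numbers are $\binom63=20$ and $6\cdot4=24$.

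\section{Trees with Multiple Irregular Vertices}

In \cite[Section~IV]{YTF}, several irregular vertices are studied through a family of examples and a heuristic algorithm. Since the exchange delays no vertex of $A$, it treats any number of them at once.

\begin{corollary}
\label{cor:multi}
Let $G_n$ be a tree whose vertices have degree at most $d$ in $G$, and suppose that the set $I$ of those with degree less than $d$ is nonempty. Then every maximum likelihood estimator lies in the smallest subtree containing $v_c$ and $I$.
\end{corollary}

\section{Pseudo-Trees with a Cycle}

Now let $G_n$ be a \emph{pseudo-tree}, a connected graph with exactly one cycle $C$, and let all its vertices have degree $d$ in $G$.

\subsection{Impact of the Cycle on $P(\sigma)$}

The connected set $S_k$ spans $k$ edges if it contains $V(C)$, and $k-1$ edges otherwise. So the last cycle vertex in $\sigma$ has two earlier neighbors, and every other vertex after $\sigma_1$ has one. By \eqref{eq:likelihood} and \eqref{eq:boundary},
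\begin{equation}
\label{eq:cycleweight}
P(\sigma)=2\prod_{k=1}^{n-1}\frac{1}{(d-2)k+2-2\cdot\mathbf{1}[V(C)\subseteq S_k]}.
\end{equation}
Thus the last cycle vertex plays the role of $v_{ir}$.

\subsection{Location of the Maximum Likelihood Estimator}

\begin{theorem}
\label{thm:cycle}
Let $G_n$ be a pseudo-tree with cycle $C$, all of whose vertices have degree $d$ in $G$. Then every maximum likelihood estimator lies on $C$ or on the shortest path from $v_c$ to $C$.
\end{theorem}

\emph{Remark:} In \cite{YTF}, each spreading order of a pseudo-tree is counted twice, once for each neighbor that could have infected the last cycle vertex. This does not change the epidemic centers.

\section{Conclusion}

On a regular tree, the likelihoods of two adjacent sources are proportional to the sizes of their sides. A vertex of smaller degree tilts this ratio in favor of the side that contains it, and the path theorem follows. The exchange does not compare the likelihoods when both sides contain irregular vertices, and it does not apply to an edge on a cycle. Those cases need a further idea.

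\appendices

\section{Proofs of the Lemma and Theorems}

\subsection{Proof of Lemma \ref{lem:exchange}}

\begin{proof}
The only edge between $A$ and $B$ is $uv$. Hence the spreading orders of $H$ starting at $u$ or $v$ are exactly the interleavings of a spreading order $\alpha$ of $A$ from $u$ with a spreading order $\beta$ of $B$ from $v$. An interleaving is specified by $\alpha$, $\beta$ and an arbitrary word with $|A|$ letters $\mathsf{A}$ and $|B|$ letters $\mathsf{B}$, which records the side occupying each position. It starts at $u$ if the first letter is $\mathsf{A}$, and at $v$ otherwise.

Given $(\sigma,j)$, keep $\alpha$ and $\beta$, exchange the first and $j$th letters of the word, and call the resulting order $\sigma'$. This operation sends each of the two sets of pairs into the other and is its own inverse, so it is a bijection.

If $A$ occupies the positions $p_1<\dots<p_{|A|}$ in $\sigma$ and $j=p_r$, then in $\sigma'$ it occupies
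\[
1,\ p_1,\ \dots,\ p_{r-1},\ p_{r+1},\ \dots,\ p_{|A|}.
\]
Since $p_1>1$, the first $r$ vertices of $\alpha$ move strictly earlier and the rest stay in place. Finally, each $\sigma$ belongs to $|A|$ pairs and each $\sigma'$ to $|B|$ pairs, which gives \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}

\begin{proof}
Let $uv$ be an edge with $v_{ir}\in A$. By Lemma~\ref{lem:exchange} and \eqref{eq:weight}, we have $P(\sigma)\le P(\sigma')$ for every pair $(\sigma,j)$, with strict inequality when $\sigma_j=v_{ir}$. Summing over all pairs gives \eqref{eq:ratio}.

Now let $v$ be off the path from $v_c$ to $v_{ir}$, and let $u$ be its neighbor toward the path, so that $v_c,v_{ir}\in A$. Every edge on the way from $v_c$ to $v$ has all of $B$ on its far side. If $|B|>n/2$, then by \eqref{eq:count} the epidemic centrality would strictly increase along each of these edges, contradicting the choice of $v_c$. So $|B|\le|A|$, and \eqref{eq:ratio} gives $P(G_n\mid v)<P(G_n\mid u)$. Hence $v$ is not a maximum likelihood estimator.
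\end{proof}

\subsection{Proof of Corollary \ref{cor:multi}}

\begin{proof}
Let $v$ be outside the subtree and let $u$ be its neighbor toward it, so that $I\cup\{v_c\}\subseteq A$. We have $e_k=1$ and
\[
\partial_k=(d-2)k+2-\sum_{x\in I\cap S_k}\bigl(d-\deg(x)\bigr).
\]
The exchange can only enlarge $I\cap S_k$, so it increases no $\partial_k$. It strictly decreases $\partial_{j-1}$ when $\sigma_j\in I$. Summing over all pairs gives \eqref{eq:ratio}. As in the proof of Theorem~\ref{thm:path}, $v_c\in A$ forces $|B|\le|A|$, so $P(G_n\mid v)<P(G_n\mid u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}

\begin{proof}
Let $K$ be the union of $C$ and the shortest path from $v_c$ to $C$. Let $v$ be outside $K$, and let $u$ be its neighbor toward $K$. Since $K$ is connected and contains the only cycle, $uv$ is a bridge and $V(K)\subseteq A$. By Lemma~\ref{lem:exchange} and \eqref{eq:cycleweight}, we have $P(\sigma)\le P(\sigma')$ for every pair $(\sigma,j)$, with strict inequality when $\sigma_j$ is the last cycle vertex in $\sigma$. Summing gives \eqref{eq:ratio}, so it remains to show that $|B|\le|A|$.

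A spreading order of $G_n$ is a spreading order of a spanning tree $T$ exactly when $T$ is formed by joining each vertex after the first to one of its earlier neighbors. There are two ways to do this, because one vertex has two earlier neighbors and the others have one. Therefore, for every vertex $w$,
\begin{equation}
\label{eq:spanning}
2\,|M(w,G_n)|=\sum_T|M(w,T)|,
\end{equation}
where $T$ runs over the spanning trees of $G_n$.

Suppose that $|B|>n/2$. In each $T$, every edge on the way from $v_c$ to $v$ has all of $B$ on its far side. Applying \eqref{eq:count} to these edges gives $|M(v_c,T)|<|M(v,T)|$. By \eqref{eq:spanning}, this contradicts the choice of $v_c$. So $|B|\le|A|$ and $P(G_n\mid v)<P(G_n\mid u)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{SZ}
D.~Shah and T.~Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5163--5181, 2011.

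\bibitem{YTFfinite}
P.-D. Yu, C.~W. Tan, and H.-L. Fu, ``Rumor source detection in finite graphs with boundary effects by message-passing algorithms,'' in \emph{Proc. IEEE/ACM ASONAM}, 2017.

\bibitem{YTFcycle}
P.-D. Yu, C.~W. Tan, and H.-L. Fu, ``Rumor source detection in unicyclic graphs,'' in \emph{Proc. IEEE Information Theory Workshop}, 2017.

\bibitem{YTF}
P.-D. Yu, C.~W. Tan, and H.-L. Fu, ``Epidemic source detection in contact tracing networks: Epidemic centrality in graphs and message-passing algorithms,'' arXiv:2201.06751, 2022.

\bibitem{TY}
C.~W. Tan and P.-D. Yu, ``Contagion source detection in epidemic and infodemic outbreaks: Mathematical analysis and network algorithms,'' \emph{Foundations and Trends in Networking}, vol.~13, no.~2--3, pp.~107--251, 2023.

\bibitem{YT}
P.-D. Yu and C.~W. Tan, ``Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models,'' arXiv:2403.14890, 2024.

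\bibitem{CSY}
G.~T. Cantwell, G.~St-Onge, and J.-G. Young, ``Inference for growing trees,'' arXiv:1910.04788, 2019.

\end{thebibliography}

\end{document}
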